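# The Minimax Regret of u-Adaptive Heavy-Tailed Bandits with Split Pulls

Claude

*Autonomous unpublished manuscript*

## Abstract

In a heavy-tailed bandit, each of $K$ arms has an absolute moment of order $1+\epsilon$ bounded by $u$, with $\epsilon\in(0,1]$. Genalti and Metelli showed that not knowing $u$ raises the worst-case regret by a power of the horizon $T$. We determine what remains of this price when the learner may split each pull among the arms and observes only the total reward. For i.i.d. reward vectors with arbitrary dependence across arms, and for $T\ge K\ge2$, the best bound available without knowing $u$ is, up to universal constants,

$$u^{\frac1{1+\epsilon}}\,(K+L_T)^{\frac{\epsilon}{1+\epsilon}}\,T^{\frac1{1+\epsilon}},\qquad\text{where } L_T\sim\sqrt{\ln T/\ln\ln T}.$$

Ignorance of $u$ thus costs as much as $L_T$ additional arms. The price is unbounded already for two independent arms, and it is a constant factor once $K\ge L_T$. The upper bound is attained by one deterministic strategy that knows none of $u$, $\epsilon$ and $T$.

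## 1 Preliminaries

We first set up heavy-tailed bandits [Bubeck et al., 2013] in a form that allows a pull to be split.

Fix $K\ge2$ and $\epsilon\in(0,1]$. Write $p:=1+\epsilon$ and $q:=(1+\epsilon)/\epsilon$, so that $1/p+1/q=1$ and $q\ge2$. An *instance* is a distribution $\underline\nu$ on $\mathbb R^K$, and

$$\mathcal H_{\epsilon,u}:=\{\underline\nu:\ \mathbb E_{X\sim\underline\nu}|X_i|^{p}\le u\quad\forall i\in[K]\}.$$

At round $t$ the learner chooses a point $w_t$ of the probability simplex, using past observations and possibly private randomness. We call $w_{t,i}$ the *stake* on arm $i$. A fresh vector $X_t\sim\underline\nu$ is drawn, and the learner receives and observes only the number $Y_t=\langle w_t,X_t\rangle$. With $\mu:=\mathbb E[X]$ and $\mu^*:=\max_i\mu_i$, the regret is

$$R_T(\underline\nu):=\mathbb E\Big[\sum_{t\in[T]}\big(\mu^*-\langle w_t,\mu\rangle\big)\Big].$$

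Restricting $w_t$ to the vertices $e_1,\dots,e_K$ gives the usual problem, with *whole pulls*. We measure adaptation as in Hadiji and Stoltz [2020] and Genalti and Metelli [n.d.].

**Definition 1.1** (Optimal moment-free distribution-free bound). A strategy that is not given $u$ has the bound $\Phi_{free}$ at horizon $T$ if

$$R_T(\underline\nu)\le u^{1/p}\,\Phi_{free}\qquad\forall u>0,\quad\forall\underline\nu\in\mathcal H_{\epsilon,u}.\tag{1}$$

We denote by $\Phi^*_{free}(K,T)$ the infimum of these bounds over all strategies with split pulls, including those that know $\epsilon$ and $T$.

With whole pulls and known $\epsilon,u,T$, the minimax regret has order $u^{1/p}K^{1/q}T^{1/p}$ for fixed $\epsilon$ and $T\ge K$ [Bubeck et al., 2013; Wei and Srivastava, 2021]. This rate is lost when $u$ is unknown [Genalti et al., 2024]. The trade-off of Genalti and Metelli [n.d.] forces $\Phi_{free}=\Omega(T^{\frac{1+\epsilon}{1+2\epsilon}})$, and Genalti and Metelli [2026] match this up to logarithms. Do and Nguyen [2026] characterize assumptions on the rewards under which the price can be avoided.

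The argument of Genalti and Metelli hides a rare, huge reward in an arm that looks poor, and charges the learner for every pull spent waiting for it. A huge reward, however, would be noticed through a very small stake. What, exactly, does ignorance of $u$ cost a learner who can watch an arm without buying all of it? Let

$$L_T:=\sqrt{\frac{\ln(T+15)}{\ln\ln(T+15)}},$$

where the shift makes $L_T$ well defined and increasing for $T\ge1$.

**Theorem 1.2** (Minimax regret with split pulls). *There are universal constants $c,C>0$ such that, for all $\epsilon\in(0,1]$ and $T\ge K\ge2$,*

$$c\,(K+L_T)^{1/q}\,T^{1/p}\ \le\ \Phi^*_{free}(K,T)\ \le\ C\,(K+L_T)^{1/q}\,T^{1/p}.$$

The result follows from Theorem 2.1, Proposition 2.2 and Theorem 3.1. The term $L_T$ in the lower bound needs only independent arms, while our proof of the term $K$ uses dependent ones.

The protocol is a linear bandit with parameter noise [Lattimore and Szepesvári, 2020, Chapter 29] on the simplex. Ezer et al. [2026] study that model with a known bound on the rewards. Tajdini et al. [2025] treat heavy-tailed linear bandits, including the simplex, with known moment parameters. Chen and Li [2023] consider divisible resources with light tails and feedback from each arm. For our protocol with $u$ unknown, we know of no earlier lower bound above the known-$u$ rate, and of no earlier upper bound free of logarithms.

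Below, $c$ and $C$ denote positive universal constants that may change from line to line. We make no attempt to optimize them, and those of Section 3 are very large.

## 2 Lower Bound

Our alternative instance contains a rare large reward, as in Bubeck et al. [2013] and Genalti and Metelli [n.d.]. The obstacle is different, because the learner may well see this reward. What it cannot see is which arm paid it. We compare the alternative with a family of instances in which the *other* arm pays the large rewards, and deduce a limit on how fast the stake can grow.

**Theorem 2.1** (Splitting does not make adaptation free). *Let $K\ge2$, $T\ge1$ and $\epsilon\in(0,1]$. If a strategy satisfies (1) on all instances with independent arms, then*

$$\Phi_{free}\ge c\,L_T^{1/q}\,T^{1/p}.$$

*Proof.* Write $\Phi=\Phi_{free}$. Since $L_T\le2T$, we may assume $0<\Phi\le T/24$. Put

$$\beta:=(12\Phi/T)^q,\qquad M:=\beta T,\qquad h:=\frac4{3\beta},\qquad r_t:=1-w_{t,1}.$$

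Then $\Phi=M^{1/q}T^{1/p}/12$. As $q^{-1/(2q)}$ is bounded below, it suffices to show $M\ge cL_T/\sqrt q$.

*The instances.* Let $\xi\sim\mathrm{Unif}[-1,1]$, $U\sim\mathrm{Unif}[1,2]$ and $B\sim\mathrm{Ber}(\beta)$ be independent. Call a round with $B=1$ a *jackpot*. Arms $3,\dots,K$ always pay $0$.

In the instance $\underline\nu'$, let $X_1=1+\xi$ and $X_2=BhU$. The means are $1$ and $2$, and both $L^p$ norms are at most $3\beta^{-1/q}$. Hence (1) gives $R_T(\underline\nu')\le T/4$. The regret of round $t$ is at least $w_{t,1}$, so

$$\mathbb E'\Big[\sum_t r_t\Big]\ge\frac{3T}4.\tag{2}$$

For $x\in[1,T]$, the instance $\underline\nu^x$ has $X_2=0$ and $X_1=1+\zeta$. Here $\zeta=\xi$ if $B=0$, while if $B=1$ the variable $\zeta$ has density

$$g_x(z)=\frac{\mathbf 1\{|z|\le x\}}{2\ln(1+x)\,(1+|z|)}.$$

Arm 1 has mean $1$, and $|X_1|\le2+Bx$. By (1),

$$\mathbb E^x\Big[\sum_t r_t\Big]=R_T(\underline\nu^x)\le(2+\beta^{1/p}x)\Phi=2\Phi+\frac{Mx}{12}.\tag{3}$$

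*Change of measure.* Under $\underline\nu'$, define $\zeta_t:=\xi_t$ if $B_t=0$. If $B_t=1$, define $\zeta_t:=\xi_t+y_tU_t$, where $y_t:=hw_{t,2}/w_{t,1}$, with $y_t:=\infty$ when $w_{t,1}=0$. In all our instances, $Y_t=w_{t,1}(1+\zeta_t)$ whenever $\zeta_t$ is finite. So, as long as $\zeta_1,\dots,\zeta_{t-1}$ are finite, $w_t$ is the same function of them and of the private randomness.

For finite $y\ge0$, the density of $\xi+yU$ is at most $\min\{1/2,1/y\}$ and vanishes for $|z|>1+2y$. It is therefore at most $3/(1+|z|)$. On $[-x,x]$ this is at most $\Lambda g_x(z)$, where $\Lambda:=6\ln(1+T)$.

Let $\mathcal E_t(k,x)$ be the event that at most $k$ jackpots occur before round $t$ and that $|\zeta_s|\le x$ for all $s<t$. On this event, consider the likelihood ratio of $(B_s,\zeta_s)_{s<t}$ between $\underline\nu'$ and $\underline\nu^x$. Each jackpot contributes a factor at most $\Lambda$, and every other round contributes $1$. With (3), we obtain

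$$\mathbb E'\Big[\sum_t r_t\mathbf 1_{\mathcal E_t(k,x)}\Big]\le\Lambda^k\Big(2\Phi+\frac{Mx}{12}\Big).\tag{4}$$

The probability of at least one jackpot is at most $M$. Taking $k=0$ and $x=1$ in (4) and using (2) gives $3T/4\le MT+T/12+M/12$. Hence $M\ge1/2$.

*The observations grow slowly.* From now on let

$$k:=\lceil8M\rceil,\qquad G:=100k^2\Lambda^k,\qquad x_j:=\max\{1,\Phi\}\,G^j.$$

Since $k\ge4$, the right-hand side of (4) is at most $k\Lambda^kx$ for $x\ge x_0$. We claim that $x_{k+1}>T$. Suppose not.

For $0\le j<k$, say that a *$j$-jump* occurs at round $t$ if $\mathcal E_t(k,x_j)$ holds and $|\zeta_t|>x_{j+1}$. This requires $B_t=1$ and $y_t\ge x_{j+1}/4$. The latter implies

$$r_t\ge\frac{x_{j+1}}{8h}.$$

Indeed, if $w_{t,1}\ge1/2$ then $y_t\le2hr_t$. Otherwise $r_t>1/2$, while $x_{j+1}\le T/G\le T/M\le h$.

Since $B_t$ is independent of $w_t$ and of the past, (4) yields

$$\mathbb P'(\text{a $j$-jump occurs})\le\beta\,\frac{8h}{x_{j+1}}\,k\Lambda^kx_j=\frac{32k\Lambda^k}{3G}\le\frac1{8k}.$$

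By Markov's inequality, there are more than $k$ jackpots with probability at most $1/8$. So with probability at least $3/4$ there are at most $k$ jackpots and no jump. In that case, by induction on $j$, all the $|\zeta_s|$ preceding the $(j+1)$-th jackpot are at most $x_j$. Thus $\mathcal E_t(k,x_k)$ holds for every $t\le T$. Now (2) and (4) give

$$\frac{3T}4\le\frac T4+k\Lambda^kx_k\le\frac T4+\frac{x_{k+1}}{100},$$

which contradicts $x_{k+1}\le T$ and proves the claim.

*Conclusion.* If $T=1$ or $M\ge\sqrt T$, then $M\ge cL_T$ already. Otherwise $T/\Phi=12(T/M)^{1/q}\ge T^{1/(2q)}$, so the claim gives $(k+1)\ln G\ge(\ln T)/(2q)$. Since $k\le10M$ and $\ln G\le Ck\ln\ln(T+15)$,

$$CM^2\ln\ln(T+15)\ge\frac{\ln T}{q}.$$

This gives $M\ge cL_T/\sqrt q$, as required. ∎

The term $K$ comes from the averaging argument of Auer et al. [2002]. It holds even if $u$ is known, so splitting does not improve the known-$u$ rate.

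**Proposition 2.2** (Known moment bound). *Let $T\ge K\ge2$, $\epsilon\in(0,1]$ and $u>0$. Every strategy has $R_T(\underline\nu)\ge u^{1/p}K^{1/q}T^{1/p}/16$ on some $\underline\nu\in\mathcal H_{\epsilon,u}$, whose arms may be dependent.*

*Proof.* Let $\beta=K/T$ and $h=(u/\beta)^{1/p}/2$. Take $X=hB(\theta+\Gamma\mathbf 1)$, with $B\sim\mathrm{Ber}(\beta)$ and $\Gamma\sim\mathcal N(0,1)$ independent. For $\theta\in\{0,e_1/2,\dots,e_K/2\}$, these instances lie in $\mathcal H_{\epsilon,u}$.

Choose an arm $i$ whose expected total stake under $\theta=0$ is at most $T/K$. Round $t$ adds $\beta w_{t,i}^2/8\le\beta w_{t,i}/8$ to the Kullback–Leibler divergence from $\theta=0$ to $\theta=e_i/2$, so the total divergence is at most $1/8$. By Pinsker's inequality, the expected total stake on $i$ under $\theta=e_i/2$ is at most $T/K+T/4\le3T/4$. The other arms have gap $h\beta/2$, so the regret is at least $h\beta T/8$, which is the stated bound. ∎

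## 3 Upper Bound

The strategy keeps a *leader* and tries to replace it once per epoch. It first finds, for every arm, a stake that is cheap if the arm is poor and informative if the arm is optimal. It then selects a single candidate at these stakes. Only the candidate's stake is raised toward $1$, which is why $K$ and $L_T$ add rather than multiply.

The selection step adapts the tournaments with growing budgets of Feige et al. [1994] and Even-Dar et al. [2006]. The use of a sample range as a distribution-free tolerance interval goes back to Wilks [1941].

**Theorem 3.1** (A matching strategy). *The deterministic strategy below takes only $K$ as input. For all $\epsilon\in(0,1]$, $u>0$, $\underline\nu\in\mathcal H_{\epsilon,u}$ and $T\ge1$, it satisfies*

$$R_T(\underline\nu)\le C\,u^{1/p}\,(K+L_T)^{1/q}\,T^{1/p}.$$

### 3.1 The strategy

Given the leader $J$, a *batch* of size $m$ at stake $\delta$ on arm $i$ consists of $m$ plays of $(1-\delta)e_J+\delta e_i$. Its *value* $\bar Y$ is the average of the $m$ observations. For integers $k,l,n\ge1$, define

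$$\lambda_k:=32\,k^{k/4},\qquad\kappa(n):=\min\{k\ge1:\lambda_1\cdots\lambda_k\ge n\},$$

$$m_l:=640\,l^5,\qquad\gamma_l:=\frac12+\frac1{4l},\qquad\tau_l:=\frac{\gamma_l+\gamma_{l+1}}2.$$

Since $\ln(\lambda_1\cdots\lambda_k)\ge ck^2\ln(k+1)$, we have $\kappa(n)\le CL_n$.

The first leader is arm 1. Epoch $j=0,1,\dots$ uses $n=2^j$ and has five steps.

1. **Calibrate.** Play $10^4$ batches of size $n$ at stake $0$. Let $a$ and $b$ be the smallest and largest values, and let $\rho:=b-a$.

2. **Locate.** For each arm $i$, start from $\delta=1/n$ and $H=\lceil\log_2n\rceil$. Repeat the following *stage* while $H>200$.
   - Put $m=\lceil n/H^8\rceil$. Play $H^2$ reference batches of size $m$ at stake $0$. Let $\theta$ be their smallest value minus $\rho$.
   - Play up to $H$ test batches of size $m$ on arm $i$, each at the current stake $\delta$. If $\bar Y\ge\theta$, replace $\delta$ by $\min\{1,2\delta\}$. If $\bar Y<\theta$, stop testing.
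   - Replace $\delta$ by $\delta/H^6$, and then $H$ by $\lceil12\log_2H\rceil$.

   At the end, set $\delta_i:=\min\{1,\,2^{H+5}\delta+1/n\}$.

3. **Select.** Let $S_1=[K]$ and $\ell=\lceil\log_2K\rceil$. For $l=1,\dots,\ell$, do the following.
   - Group $S_l$ into pairs in index order, with possibly one singleton.
   - On each $i\in S_l$, play $m_l$ batches of size $n$ at stake $\delta_i$. The *score* of a batch is $(\bar Y-b-2\rho)/\delta_i$. The *mark* of $i$ is its $\lceil\tau_lm_l\rceil$-th largest score.
   - From each group, put one arm of highest mark into $S_{l+1}$, provided that this mark is positive.

   At most one arm survives in $S_{\ell+1}$. Call it $I$. If there is none, skip step 4.

4. **Climb.** Play batches of size $n$ on $I$, starting at stake $\delta=\delta_I$. The *slope* of a batch is $(\bar Y-a)/\delta$. Let $g$ be the slope of the first batch. A batch, including the first, is a *success* if $g>0$ and its slope lies in $[g/4,4g]$. Otherwise it is a *failure*.
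   - After the $k$-th success, multiply $\delta$ by $\lambda_k$. If now $\delta\ge1$, stop and *promote* $I$.
   - If failures outnumber successes, stop without promotion.

5. **Exploit.** Play $e_J$ for $(K+\kappa(n))n$ rounds. The next leader $J'$ is $I$ if it was promoted, and $J$ otherwise.

### 3.2 Analysis of one epoch

We condition on the history before the epoch. Let $*$ be an optimal arm, and write

$$\Delta:=\mu^*-\mu_J,\qquad D_i:=\mu_i-\mu_J,\qquad d_i:=\max\{-D_i,0\}.$$

A batch of size $m$ at stake $\delta$ on $i$ has regret at most $m\Delta+m\delta d_i$. We call $m\delta d_i$ its *cost*.

The value of the batch is $\bar Y=Z+\delta W$, where $Z$ and $W$ are the averages of $X_J$ and $X_i-X_J$ over the batch. Given $i$ and $m$, the pair $(Z,W)$ is independent of the past, and its law does not depend on $\delta$. Define the *noise* of the batch as $N:=|Z-\mu_J|+|W-D_i|$.

The inequality of von Bahr and Esseen [1965] states that $\mathbb E|\sum_j\xi_j|^p\le2\sum_j\mathbb E|\xi_j|^p$ for independent centered variables and $p\in[1,2]$. The average of $m$ rewards of an arm therefore has expected absolute error at most $4u^{1/p}m^{-1/q}$, and

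$$\mathbb E[N]\le s_m:=12\,u^{1/p}m^{-1/q}.$$

Write $s:=s_n$. Since $|\bar Y-\mu_J-\delta D_i|\le N$, for every threshold $\theta$ we have

$$\bar Y\ge\theta\quad\Longrightarrow\quad\delta d_i\le|\theta-\mu_J|+N.\tag{5}$$

Finally, let $V:=\max\{|a-\mu_J|,|b-\mu_J|\}$. Let $\pi$ be the probability, given step 1, that a new batch of size $n$ has $Z\notin[a,b]$. Then

$$\rho\le2V,\qquad\mathbb E[V]\le10^4s,\qquad\mathbb E[\pi]\le2\cdot10^{-4},\tag{6}$$

where the last bound follows from exchangeability.

**Lemma 3.2** (Locate). *For each arm $i$, step 2 takes at most $Cn$ rounds, has expected cost at most $Cns$, and gives $\mathbb E[\delta_id_i]\le Cs$. If $\Delta\ge s$, then $\delta_*\ge\min\{1,32\rho/\Delta\}$ with probability at least $0.98$.*

*Proof.* The values of $H$ are deterministic, and each stage at least halves $H$. Hence $\sum1/H\le0.01$, the sum being over the stages. In each stage $s_m\le s\sqrt{n/m}\le H^4s$. Also $m\le Cn/H^8$, because $H\le\lceil\log_2n\rceil$. A stage has at most $2H^2$ batches, so it takes at most $Cn/H$ rounds.

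Let $\delta^-$ and $\delta^+$ be the stakes before and after the tests of a stage. Either $\delta^+=\delta^-$, or $\delta^+$ is at most twice the stake of a test with $\bar Y\ge\theta$. By (5),

$$\delta^+d_i\le\delta^-d_i+2\Big(\rho+\sum N\Big),$$

where the sum runs over the batches of the stage. Thus $\mathbb E[\delta^+d_i]\le\mathbb E[\delta^-d_i]+CH^6s$.

Initially $\delta d_i\le2u^{1/p}/n\le s$, and each stage ends with a division by $H^6$. By induction, $\mathbb E[\delta d_i]\le Cs$ at the start and at the end of every stage. The expected cost of a stage is at most $Hm\,\mathbb E[\delta^+d_i]\le Cns/H$. Summing over the stages gives the bounds on rounds and cost. The final $H$ is at most $200$, so $\mathbb E[\delta_id_i]\le Cs$.

Now take $i=*$ and $\Delta\ge s$. Call a stage *regular* if each of its test batches has $W\ge-H^6\Delta$ and has $Z$ no smaller than the least reference value. By Markov's inequality and exchangeability, a stage is irregular with probability at most

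$$H\Big(\frac{H^4s}{H^6\Delta}+\frac1{H^2+1}\Big)\le\frac2H.$$

So all stages are regular with probability at least $0.98$.

Put $\delta^\circ:=\min\{1,\rho/\Delta\}$. The inequality $2^H\delta\ge\delta^\circ$ holds initially, and we check that a regular stage preserves it. If no test has $\bar Y<\theta$, then $\delta^+=\min\{1,2^H\delta^-\}\ge\delta^\circ$. Otherwise the last test has $\delta^+W<-\rho$, so $\delta^+H^6\Delta>\rho$. In both cases $H^6\delta^+\ge\delta^\circ$. The updated value of $2^H\delta$ is at least $H^{12}\delta^+/H^6\ge\delta^\circ$. The last claim now follows from the definition of $\delta_*$. ∎

**Lemma 3.3** (Select). *Step 3 takes at most $CKn$ rounds, has expected cost at most $CKns$, and gives $\mathbb E[\delta_Id_I]\le Cs$, where $\delta_Id_I:=0$ if no arm survives. Suppose further that $\Delta\ge400s$, and that steps 1–2 gave $\pi\le0.01$ and $\delta_*\Delta\ge32\rho$. Then, with conditional probability at least $0.98$, there is a survivor and*

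$$D_I\ge\frac{5\Delta}8+\frac{2\rho}{\delta_I}.\tag{7}$$

*Proof.* We have $|S_l|\le2^{\ell+1-l}$ and $\sum_lm_l2^{-l}<\infty$, which bounds the number of rounds.

Let $A_l:=\sum_{i\in S_l}\delta_id_i$. Lemma 3.2 gives $\mathbb E[A_1]\le CKs$. If $i\in S_{l+1}$, at least half of its batches at level $l$ have $\bar Y\ge b$. By (5), $\delta_id_i\le V+2\bar N_i$, where $\bar N_i$ is the average noise of its $m_l$ batches. Summing this nonnegative bound over all of $S_l$, which is fixed before those batches are played, we get

$$\mathbb E[A_{l+1}]\le2^{\ell+1-l}\,(\mathbb E[V]+2s).$$

Hence the expected cost is $n\sum_{l\le\ell}m_l\mathbb E[A_l]\le CKns$, and $\mathbb E[\delta_Id_I]=\mathbb E[A_{\ell+1}]\le Cs$.

For the second part, condition on steps 1–2. Let $F_i$ be the probability that a score of arm $i$ is at least $3\Delta/4$. Call a batch *clean* if $Z\in[a,b]$ and $N\le\Delta/8$. A batch is clean with probability at least $1-\pi-8s/\Delta\ge0.97$. A clean batch on $*$ has score at least $7\Delta/8-3\rho/\delta_*\ge3\Delta/4$. So $F_*\ge\gamma_1$.

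Suppose that $S_l$ contains an arm $i$ with $F_i\ge\gamma_l$. We have $\gamma_l-\tau_l=\tau_l-\gamma_{l+1}\ge1/(16l^2)$. By Hoeffding's inequality, the mark of $i$ is at least $3\Delta/4$ except with probability $e^{-5l}$. Likewise, if $i$ has an opponent $i'$ with $F_{i'}<\gamma_{l+1}$, the mark of $i'$ is below $3\Delta/4$ except with probability $e^{-5l}$. Outside these events, $S_{l+1}$ contains an arm with $F\ge\gamma_{l+1}$.

Since $2\sum_le^{-5l}<0.02$, with probability at least $0.98$ there is a survivor with $F_I\ge1/2$. For such an arm, a batch has positive probability of being clean and scoring at least $3\Delta/4$. For any such outcome,

$$\frac{3\Delta}4\le W-\frac{2\rho}{\delta_I}\le D_I+\frac\Delta8-\frac{2\rho}{\delta_I},$$

which is (7). ∎

The next lemma explains why the stake can safely grow by factors as large as $\lambda_k$. A poor candidate can sustain the climb only if its own batches are repeatedly atypical, or if the leader's batch averages happen to arrive in increasing order. The second event has factorially small probability, whatever the leader's distribution.

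**Lemma 3.4** (Climb). *Step 4 takes at most $2\kappa(n)n$ rounds. Conditionally on steps 1–3:*

*(i) its expected cost is at most $Cn(\delta_Id_I+V+\kappa(n)s)$, and $d_I\,\mathbb P(\text{promotion})\le C(V+s)$;*

*(ii) if $D_I>0$ and $\delta_ID_I\ge2\rho$, then $\mathbb P(\text{promotion})\ge1-2\pi-4s/D_I$.*

*Proof.* Since $\delta_I\ge1/n$, there are at most $\kappa(n)$ successes, and hence at most $2\kappa(n)$ batches. We may regard the batches as an initial segment of an infinite i.i.d. sequence $(Z_t,W_t,N_t)_{t\ge1}$.

(i) Write $d=d_I$. Both bounds are immediate if $d\le64s$, so assume $d>64s$. Let $\mathcal S_k$ be the event that a $k$-th success occurs. That success is played at stake $\delta^{(k)}:=\delta_I\lambda_1\cdots\lambda_{k-1}$ and is among the first $2k$ batches. At most $k+1$ batches are then played at the next stake. Put

$$Q_k:=\min\{1,\delta^{(k+1)}\}\;d\;\mathbb P(\mathcal S_k).$$

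The expected cost is at most $n\big(\delta_Id+\sum_k(k+1)Q_k\big)$, and $d\,\mathbb P(\text{promotion})\le\sum_kQ_k$. It suffices to prove

$$\sum_{k\ge1}(k+1)Q_k\le C(V+s).\tag{8}$$

Call batch $t$ *typical* if $|W_t+d|\le d/2$. A batch is atypical with probability at most $2s/d\le1/32$. If batch $t$ is the $j$-th success and is typical, then

$$Z_t-a=\delta^{(j)}(\text{slope}-W_t)\in\Big[\tfrac14\delta^{(j)}(g+d),\ 4\delta^{(j)}(g+d)\Big].$$

As every $\lambda_j>16$, the values $Z_t$ increase strictly along the typical successes. With $v:=\lceil k/2\rceil$, the event $\mathcal S_k$ therefore implies one of the following:

- $\mathcal A_k$: at least $v$ of the first $2k$ batches are atypical;
- $\mathcal B_k$: the sequence $Z_1,\dots,Z_{2k}$ has a strictly increasing subsequence of length $v$.

For the first event, a union bound gives

$$d\,\mathbb P(\mathcal A_k)\le d\,4^k(2s/d)^v\le64\,s\,2^{-v}.$$

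For the second, let $\mathcal B_{k,t}$ be the event that $Z_1,\dots,Z_{2k}$, with $Z_t$ deleted, has a strictly increasing subsequence of length $v-1$. This event contains $\mathcal B_k$ and is independent of $N_t$. By the standard union bound over subsequences, its probability is at most $4^k/(v-1)!$.

If the $k$-th success is batch $t$, then its value exceeds $a$, so (5) gives $\delta^{(k)}d\le V+N_t$. Consequently

$$\delta^{(k+1)}d\;\mathbb P(\mathcal S_k\cap\mathcal B_k)\le\lambda_k\sum_{t\le2k}\mathbb E\big[(V+N_t)\mathbf 1_{\mathcal B_{k,t}}\big]\le\frac{2k\,4^k\lambda_k}{(v-1)!}\,(V+s).$$

We have $(v-1)!\ge k^{k/2}e^{-Ck}$, whereas $\lambda_k=32k^{k/4}$. Both bounds are therefore summable against $k+1$, which proves (8).

(ii) Write $D=D_I$. Call a batch *good* if $Z\in[a,b]$ and $N\le D/2$, and *bad* otherwise. A batch is bad with probability at most $\pi+2s/D$. The slope of a good batch is $W+(Z-a)/\delta\in[D/2,2D]$. So if the first batch is good, every good batch is a success.

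It follows that the climb can end without promotion only if, for some $t\ge1$, more than half of the first $t$ batches are bad. The running fraction of bad batches is a nonnegative reverse martingale. By Doob's maximal inequality, it ever exceeds $1/2$ with probability at most $2(\pi+2s/D)$. ∎

### 3.3 Proof of Theorem 3.1

Let $T(n):=(K+\kappa(n))n$. By the three lemmas and (6), an epoch lasts between $T(n)$ and $CT(n)$ rounds. Its expected regret is at most $CT(n)(\Delta+s)$, and the next leader satisfies $\mathbb E[d_{J'}]\le Cs$.

We next show that

$$\mathbb E[\mu^*-\mu_{J'}]\le\frac\Delta2+Cs.\tag{9}$$

If $\Delta<10^8s$, this follows from $\mu^*-\mu_{J'}\le\Delta+d_{J'}$. Suppose that $\Delta\ge10^8s$.

By (6) and Markov's inequality, each of the events $\pi>0.01$ and $\rho>\Delta/32$ has probability at most $0.02$. Outside them, Lemma 3.2 gives $\delta_*\Delta\ge32\rho$, and then Lemma 3.3 gives (7), each at the expense of a further probability $0.02$. Lemma 3.4(ii) then gives promotion except with probability $0.04$. Thus $D_{J'}\ge5\Delta/8$ with probability at least $0.88$, and

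$$\mathbb E[\mu^*-\mu_{J'}]=\Delta-\mathbb E[D_{J'}]\le\Delta-0.55\,\Delta+\mathbb E[d_{J'}].$$

This proves (9).

Let $n_j=2^j$. The first leader has gap at most $2u^{1/p}\le s_1$, and $s_{n_j}\le\sqrt2\,s_{n_{j+1}}$. Since $\sqrt2/2<1$, induction on (9) shows that the leader of epoch $j$ has expected gap at most $Cs_{n_j}$. The expected regret of epoch $j$ is therefore at most

$$C\,T(n_j)\,s_{n_j}\le Cu^{1/p}\,(K+\kappa(n_j))\,n_j^{1/p}.$$

Let $E$ be the least $j$ with $T(n_j)\ge T$. Epochs $0,\dots,E$ always cover the first $T$ rounds, and the regret of every round is nonnegative. As $1/p\ge1/2$, summing over these epochs gives

$$R_T(\underline\nu)\le Cu^{1/p}(K+\kappa(n_E))\,n_E^{1/p}=Cu^{1/p}(K+\kappa(n_E))^{1/q}\,T(n_E)^{1/p}.$$

If $E\ge1$, then $n_E\le T(n_{E-1})<T$, so $\kappa(n_E)\le CL_T$. Moreover $\kappa(2n)\le\kappa(n)+1$, so $T(n_E)\le4T(n_{E-1})<4T$, and the theorem follows. If $E=0$, then $T\le K+1$ and the trivial bound $R_T(\underline\nu)\le2u^{1/p}T$ suffices. ∎

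For fixed $\epsilon$ and $T\ge K$, Proposition 2.2 and the upper bound of Wei and Srivastava [2021] show that the known-$u$ rate with split pulls is still $u^{1/p}K^{1/q}T^{1/p}$. The price of adaptation is therefore a factor of order $(1+L_T/K)^{\frac{\epsilon}{1+\epsilon}}$, which stays bounded exactly when $K=\Omega(L_T)$. For two arms and $\epsilon=1$, we obtain

$$\Phi^*_{free}(2,T)=\Theta\Big(\sqrt T\,\Big(\frac{\ln T}{\ln\ln T}\Big)^{1/4}\Big),$$

strictly between the rate $\sqrt T$ available when $u$ is known and the rate $T^{2/3}$ forced by whole pulls.

## References

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59(11):7711–7717, 2013.

N. Chen and W. Li. Allocating divisible resources on arms with unknown and random rewards. *arXiv:2306.16578*, 2023.

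T. N. Do and H. D. Nguyen. Visible tails: Characterizing adaptation to unknown moments in heavy-tailed bandits. *arXiv:2611.12140*, 2026.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

D. Ezer, A. Peled-Cohen, and Y. Mansour. Stochastic linear bandits with parameter noise. *arXiv:2601.23164*, 2026.

U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5):1001–1018, 1994.

G. Genalti, L. Marsigli, N. Gatti, and A. M. Metelli. (ε, u)-adaptive regret minimization in heavy-tailed bandits. In *Conference on Learning Theory*, pages 1882–1915. PMLR, 2024.

G. Genalti and A. M. Metelli. A regret lower bound for u-adaptive heavy-tailed bandits. Technical note, Politecnico di Milano, n.d.

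G. Genalti and A. M. Metelli. Parameter-free heavy-tailed bandits. *arXiv:2607.29460*, 2026.

H. Hadiji and G. Stoltz. Adaptation to the range in K-armed bandits. *arXiv:2006.03378*, 2020.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

A. Tajdini, J. Scarlett, and K. Jamieson. Improved regret bounds for linear bandits with heavy-tailed rewards. *arXiv:2506.04775*, 2025.

B. von Bahr and C.-G. Esseen. Inequalities for the rth absolute moment of a sum of random variables, 1 ≤ r ≤ 2. *Annals of Mathematical Statistics*, 36(1):299–303, 1965.

L. Wei and V. Srivastava. Minimax policy for heavy-tailed bandits. *IEEE Control Systems Letters*, 5(4):1423–1428, 2021.

S. S. Wilks. Determination of sample sizes for setting tolerance limits. *Annals of Mathematical Statistics*, 12(1):91–96, 1941.
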